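\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\newcommand{\N}{\mathsf{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\mbf}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rate}{rate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{opdef}[theorem]{Operational Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Long-Run Rate--Error Trade-off for Top-$\K$ Monitoring of Independent Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A destination that assigns work to remote nodes must know which of them are free, and every report uses the network.
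We consider $\N$ independent, stationary, binary Markov sources that switch state with probabilities below $1/2$.
Each source decides from its own history when to report, and for $\T$ slots the destination uses the latest reports to select the $\K$ free sources of highest priority.
Graves, Perazzone, and Chan optimized a surrogate that is within a factor of four of the probability of a wrong selection.
We minimize this probability itself under an update rate constraint, up to additive $O(\N/\T)$ terms in rate and error.
The resulting policy has two phases, in each of which a source reports every change, is held at ``busy,'' or is held at ``free.''
Policies of the earlier form can be worse by a factor arbitrarily close to two.
We then show that the optimal long-run error follows from an index rule when $\K=\N$, is NP-hard to compute when $\K=1$, and can be attained within a factor $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$ and arbitrary $\K$.
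\end{abstract}

\section{Introduction and Outline}

Status updates are usually collected in order to make a decision, so a natural way to judge an update policy is by how often that decision is wrong.
When the decision involves several sources, this measure is not a sum of separate costs.
An accurate view of one source may be worthless if the view of another is already wrong.
Additive approximations remove this coupling, but they can also remove the best policies.

For a simple example, consider a dispatcher who wants the first free machine on a long list, where each machine is free slightly less than half of the time.
Suppose that only the first $m$ machines can be followed closely.
The best guess for any other machine, taken alone, is ``busy.''
With these guesses, however, the dispatcher concludes that nothing is available whenever the first $m$ machines are busy, and this is almost always wrong.
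Marking machine $m+1$ as ``free'' is a worse guess about that machine, yet it removes about half of these mistakes.

We first recall some related work.
The \emph{Age of Information} was studied in \cite{kaul} as a measure of staleness, and the literature that followed is surveyed in \cite{yates}.
Sampling rules that depend on the value of the source can estimate it better than rules based on age \cite{sun}.
For several Markov sources, \cite{jiang} finds an optimal scheduler for symmetric two-state sources.
In \cite{luo}, one agent observes all sources and solves a constrained Markov decision process on their joint state.
As in the general theory \cite{beutler}, a mixture of two deterministic policies is optimal there.
More recently, \cite{elessawy} optimizes stationary randomized sampling for a weighted sum of reconstruction errors, and \cite{zanni} treats pull-based monitoring as a restless bandit.
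These formulations have a central decision maker or an additive cost.
The problem considered here has neither.

That problem was posed by Graves, Perazzone, and Chan \cite{gpc}, whose results are, to our knowledge, the best available for it.
They place the error probability between $\rho/4$ and $\rho$, where $\rho$ is a truncated union bound \cite[Theorem~3]{gpc}.
They then give a policy that minimizes the time average of $\rho$ up to $O(\N/\T)$ terms in rate and cost \cite[Theorems~5 and~6]{gpc}.
Under it, each source reports every change until a deadline and afterwards reports only its more likely state.
For the error probability itself, the resulting guarantee is a factor of four.

In this paper we remove that factor.
We show that every policy has exactly the error probability of a random choice among three static modes per source, at nearly the same rate or less.
This determines the optimal trade-off up to $O(\N/\T)$ terms in rate and error, with constants that do not depend on how fast the sources mix.
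Choosing the modes is NP-hard, and we give a polynomial-time approximation scheme for it, which is fully polynomial for fixed $\K$.
The next section specifies the model, Section~\ref{sec:main} states the theorems, and the appendices contain the remaining proofs.

\section{Notation and Model}

\subsection{Notation}

We follow the notation of \cite{gpc} where possible.
Vectors are bold, $[n]=\{1,\dots,n\}$, and $\mbf{x}_{[n]}$ consists of the first $n$ coordinates of $\mbf{x}$.
The number of ones in a binary vector is $\|\mbf{x}\|$.
The coefficient of $\xi^k$ in a power series $F$ is $[\xi^k]F$.
The letter $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Model}

There are $\N$ independent sources, listed in decreasing order of priority.
At time $t\in\{0,\dots,\T\}$, source $n$ is busy, $X_n(t)=0$, or free, $X_n(t)=1$.
It is a stationary Markov chain that moves from free to busy with probability $\lambda_n$ and from busy to free with probability $\mu_n$, where $0<\lambda_n,\mu_n<1/2$.
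Put
\[
p_n=\frac{\mu_n}{\lambda_n+\mu_n},\qquad q_n=1-p_n,\qquad \phi_n=p_n\lambda_n=q_n\mu_n .
\]
Thus the source is free with probability $p_n$, and it changes state in a given slot with probability $2\phi_n<\min(p_n,q_n)$.

At time $t\in[\T]$, source $n$ reports if $U_n(t)=1$ and is silent if $U_n(t)=0$.
A report takes one slot to arrive, so the destination's record obeys
\[
Y_n(t+1)=\begin{cases}X_n(t)&\text{if }U_n(t)=1,\\ Y_n(t)&\text{otherwise.}\end{cases}
\]
Each initial record $Y_n(1)$ is prescribed to be one of $0$, $1$, and $X_n(0)$.
Our results hold for every such prescription.

A \emph{policy} specifies each $U_n(t)$ as a function of $X_n(0),\dots,X_n(t)$ and of a random seed $W$ that is independent of the sources.
The seed allows both private and shared randomization.
As in \cite{gpc}, no source observes another source or its reports.

\subsection{System Operation}

The destination selects the first $\K$ sources recorded as free, or all of them if there are fewer, where $\K\in[\N]$.
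Let $V(t)$ be the position of the $\K$th one in $\mbf{X}(t)$, with $V(t)=\N$ if there is none.
The selection is wrong exactly when $X_n(t)\ne Y_n(t)$ for some $n\le V(t)$.
We use the two performance measures of \cite{gpc}.

\begin{opdef}
The \emph{update rate} of a policy is $\frac1\T\sum_{t=1}^\T\sum_{n=1}^\N\E[U_n(t)]$.
\end{opdef}

\begin{opdef}
The \emph{error probability} of a policy is
\[
\frac1\T\sum_{t=1}^\T\Pr\left(\mbf{X}_{[V(t)]}(t)\ne\mbf{Y}_{[V(t)]}(t)\right).
\]
\end{opdef}

Our goal is to determine $P_\T(r)$, the infimum of the error probability over all policies with update rate at most $r$.

\section{Main Theorems}\label{sec:main}

We begin with three simple rules for a source, which we call \emph{modes}.
In mode $\star$, the source reports whenever $X_n(t)\ne Y_n(t)$.
In mode $y\in\{0,1\}$, it reports exactly when $X_n(t)=y\ne Y_n(t)$, so it sends at most one report and its record then stays at $y$.
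After these transients, a \emph{mode vector} $\bs\in\{0,1,\star\}^\N$ produces the \emph{ideal records} $Y_n^{\sigma_n}(t)$ of Table~\ref{tab:modes}.
The table also gives the probability $a_n$ that state and ideal record are both $1$, the probability $b_n$ that both are $0$, the probability $\beta_n$ that they differ, and the rate $c_n$.

\begin{table}[h]
\centering
\caption{The three modes of source $n$}\label{tab:modes}
\begin{tabular}{cccccc}
\toprule
$\sigma_n$ & $Y_n^{\sigma_n}(t)$ & $a_n$ & $b_n$ & $\beta_n$ & $c_n$\\
\midrule
$0$ & $0$ & $0$ & $q_n$ & $p_n$ & $0$\\
$1$ & $1$ & $p_n$ & $0$ & $q_n$ & $0$\\
$\star$ & $X_n(t-1)$ & $p_n-\phi_n$ & $q_n-\phi_n$ & $2\phi_n$ & $2\phi_n$\\
\bottomrule
\end{tabular}
\end{table}

Let $\mcf{F}_n$ be the event that the first $n-1$ ideal records are correct and fewer than $\K$ of these sources are free.
Its probability is
\begin{equation}\label{eq:f}
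f_n(\bs)=\sum_{k=0}^{\K-1}[\xi^k]\prod_{j<n}(b_j+a_j\xi).
\end{equation}
Splitting the error event by the first wrong record, as in \cite{gpc}, shows that the error probability and rate of the ideal records are
\begin{equation}\label{eq:err}
\err(\bs)=\sum_{n=1}^\N\beta_nf_n(\bs),\qquad \rate(\bs)=\sum_{n=1}^\N c_n .
\end{equation}
For $r\ge0$, define
\begin{equation}\label{eq:D}
D(r)=\min\bigl\{\E[\err(\bS)]\;:\;\E[\rate(\bS)]\le r\bigr\},
\end{equation}
where the minimum is over random mode vectors $\bS$.
The function $D$ is convex and nonincreasing, and it does not depend on $\T$.

A \emph{schedule} is a triple $(\bs,\bs',\kappa)$ with $\rate(\bs)\ge\rate(\bs')$ and $\kappa\in[0,1]$.
Its \emph{nominal rate} is $\kappa\rate(\bs)+(1-\kappa)\rate(\bs')$, and its \emph{nominal error} is $\kappa\err(\bs)+(1-\kappa)\err(\bs')$.
Its \emph{two-phase policy} uses the modes $\bs$ in the first $\lfloor\kappa\T\rfloor$ slots and the modes $\bs'$ in the rest.
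This policy is deterministic.
Our first theorem shows that nothing more elaborate is needed.

\begin{theorem}\label{thm:main}
For all $\T\ge1$ and $r\ge0$ the following hold.
\begin{enumerate}
\item Every policy with update rate at most $r$ has error probability at least $D(r+\N/\T)$.
\item Some schedule has nominal rate at most $r$ and nominal error $D(r)$.
The two-phase policy of any schedule exceeds the nominal rate by at most $2\N/\T$ and the nominal error by at most $3\N/\T$.
\item If $r\ge2\N/\T$, then $|P_\T(r)-D(r)|\le(3+2/r)\N/\T$.
\end{enumerate}
In particular, $\lim_{\T\to\infty}P_\T(r)=D(r)$ for every $r>0$.
\end{theorem}
\begin{IEEEproof}
The full proof is in Appendix~\ref{app:main}.

Its main step is that, under any policy and at every time, the law of $(X_n(t),Y_n(t))$ is a convex combination of the three laws in Table~\ref{tab:modes}.
Given the seed, the sources are independent, so the law of $(\mbf{X}(t),\mbf{Y}(t))$ is a mixture over mode vectors.
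A telescoping sum then shows that each source pays for the weight it places on mode $\star$, apart from at most one report over the whole horizon.
\end{IEEEproof}

\begin{remark}
The proof of the first part uses nothing about the top-$\K$ rule.
It applies to any loss that is a function of $(\mbf{X}(t),\mbf{Y}(t))$, with $\err$ replaced by the expected loss of the ideal records.
\end{remark}

Theorem~\ref{thm:main} allows a source to be held at its \emph{less} likely state.
The policies of \cite[Theorem~5]{gpc} never do this.
Whatever their deadlines, a source with $\mu_n<\lambda_n$ always reports when $(X_n(t),Y_n(t))=(0,1)$.
The next theorem makes the dispatcher example precise and shows that this restriction has a cost.

\begin{theorem}\label{thm:gap}
Let $\K=1$, and let all sources have the same parameters $\mu<\lambda$, and hence the same $p,q,\phi$.
Let $r=2m\phi$ with $m\in[\N-1]$.
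Then $D(r)\le q^{m+1}+r$.
On the other hand, a policy of update rate $r'$ in which every source always reports when $(X_n(t),Y_n(t))=(0,1)$ has error probability at least
\[
q^{(r'+\N/\T)/(2\phi)}-q^\N-1/\T .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

If $r'\le r+O(\N/\T)$, the lower limit of this bound as $\T\to\infty$ is at least $q^m-q^\N$.
Taking $\N$ large, $q$ close to $1/2$, and $\phi$ small makes $(q^m-q^\N)/(q^{m+1}+r)$ arbitrarily close to two.
Since $m$ is arbitrary, the loss occurs at arbitrarily small error probabilities.

It remains to choose the modes, and \eqref{eq:D} involves $3^\N$ mode vectors.
When the destination wants all free sources, $\N+1$ of them suffice.

\begin{theorem}\label{thm:index}
Let $\K=\N$, and sort the sources in decreasing order of $g_n/(2\phi_n)$, where
\[
g_n=\ln\frac{1-2\phi_n}{\max(p_n,q_n)} .
\]
For $0\le j\le\N$, let $\bs^{(j)}$ put the first $j$ sources of this order in mode $\star$ and hold every other source at a most likely state.
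For every $r\ge0$, the minimum in \eqref{eq:D} is attained by a distribution on $\bs^{(0)},\dots,\bs^{(\N)}$.
\end{theorem}
\begin{IEEEproof}
Here $1-\err(\bs)=\prod_n(1-\beta_n)$, so a held source is best held at a most likely state.
If $\mcf{A}$ is the set of sources in mode $\star$, the product is then $S(\mcf{A})=S(\emptyset)\exp(\sum_{n\in\mcf{A}}g_n)$.

Fix $\theta\ge0$, let $\mcf{A}$ maximize $S(\mcf{A})-2\theta\sum_{n\in\mcf{A}}\phi_n$, and put $v_n=S(\mcf{A})g_n-2\theta\phi_n$.
Since $e^x\ge1+x$, replacing $\mcf{A}$ by $\mcf{A}'=\{n:v_n>0\}$ changes the objective by at least $\sum_{n\in\mcf{A}'}v_n-\sum_{n\in\mcf{A}}v_n\ge0$.
The set $\mcf{A}'$ is an initial segment of the order.
Hence, for every $\theta\ge0$, some $\bs^{(j)}$ minimizes $\err+\theta\rate$.
The linear program \eqref{eq:D} and its restriction to these vectors thus have the same dual function.
Both are feasible, so they have the same value.
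\end{IEEEproof}

For $\K=\N$, the corresponding index in \cite[Theorem~6]{gpc} is $1/(2\max(\lambda_n,\mu_n))-1$.
Its ratio to $g_n/(2\phi_n)$ tends to one as $\min(p_n,q_n)\to0$.
For general $\K$, no exact rule can be evaluated in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Given rational $\lambda_n,\mu_n$, $r$, and $D_0$ in binary, it is NP-hard to decide whether $D(r)\le D_0$, even when $\K=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
We choose sources for which $\err$ is, up to a negligible remainder, a strictly convex quadratic in $\rate$ on all competitive mode vectors.
The threshold can then be met only if one mode vector has rate exactly $r$, which encodes \textsc{Partition}.
The quadratic is a half-product, a class whose minimization was shown to be NP-hard by Badics and Boros \cite{badics}.
\end{IEEEproof}

Our final theorem shows that the factor of four can nevertheless be replaced by $1+\epsilon$ in polynomial time, for every $\K$.

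\begin{theorem}\label{thm:ptas}
Let $\lambda_n,\mu_n$, $r\ge0$, and $\epsilon\in(0,1]$ be rational, and let $\B$ be the bit length of the input.
A deterministic algorithm finds a schedule with nominal rate at most $r$ and nominal error at most $(1+\epsilon)D(r)$ in time
\[
(\B/\epsilon)^{O(\min\{\K,\,\log(2/\epsilon)\})} .
\]
If $r\ge2\N/\T$, running it with $r-2\N/\T$ in place of $r$ gives a two-phase policy with update rate at most $r$ and error probability at most
\[
(1+\epsilon)P_\T(r)+(3+6/r)\N/\T .
\]
\end{theorem}
\begin{IEEEproof}
The full proof is in Appendix~\ref{app:ptas}.

We assign modes in order of priority and keep one partial assignment from each class of similar ones, which is the usual trimming of a dynamic program \cite{woeginger}.
For small $\K$, the classes come from rounding the $\K$ coefficients in \eqref{eq:f}.
For large $\K$, they come from rounding $O(\log(2/\epsilon))$ power sums.
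That so few power sums determine a sum of independent indicators in total variation is due to Daskalakis and Papadimitriou \cite{dp}, building on Roos \cite{roos}; see \cite{dks} for a Fourier approach.
A total variation bound is not enough here, because $D(r)$ may be exponentially small.
We therefore tilt the distributions first and prove a bound relative to the relevant tail probability.
\end{IEEEproof}

We do not know whether a fully polynomial scheme exists when $\K$ is part of the input.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The converse rests on a lemma about one source, in which we drop the subscript $n$.

\begin{lemma}\label{lem:mix}
Fix a policy and a value of the seed.
For $t\in[\T+1]$, let
\[
w_0(t)=\Pr(Y(t)=0\mid X(t-1)=1),\qquad w_1(t)=\Pr(Y(t)=1\mid X(t-1)=0),
\]
and $w_\star(t)=1-w_0(t)-w_1(t)$.
These weights are nonnegative.
For $t\in[\T]$ and $x,y\in\{0,1\}$,
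\begin{equation}\label{eq:mix}
\Pr(X(t)=x,Y(t)=y)=\sum_{\sigma\in\{0,1,\star\}}w_\sigma(t)\Pr(X(t)=x,Y^\sigma(t)=y).
\end{equation}
Moreover,
\begin{equation}\label{eq:pay}
\sum_{t=1}^\T\E[U(t)]\ge2\phi\sum_{t=1}^\T w_\star(t)-1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
With $X(t-1)$ in place of $X(t)$, equation \eqref{eq:mix} holds by the definition of the weights, whatever their signs.
The record $Y(t)$ and the three ideal records are functions of $X(0),\dots,X(t-1)$.
By the Markov property, applying the transition matrix to the first coordinate gives \eqref{eq:mix}.
In particular,
\begin{equation}\label{eq:mismatch}
\begin{aligned}
\Pr(X(t)=1,Y(t)=0)&=pw_0(t)+\phi w_\star(t),\\
\Pr(X(t)=0,Y(t)=1)&=qw_1(t)+\phi w_\star(t).
\end{aligned}
\end{equation}

If $Y(t+1)\ne X(t)$, then no report was sent at time $t$, and $Y(t+1)=Y(t)$.
So the two probabilities in \eqref{eq:mismatch} are at least $pw_0(t+1)$ and $qw_1(t+1)$, respectively.
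Dividing by $p$ and $q$ gives
\[
w_0(t+1)\le w_0(t)+\lambda w_\star(t),\qquad w_1(t+1)\le w_1(t)+\mu w_\star(t).
\]
Therefore $w_\star(t+1)\ge(1-\lambda-\mu)w_\star(t)$.
Since $w_\star(1)\in\{0,1\}$ and $\lambda+\mu<1$, all weights are nonnegative.

Finally, let $M(t)=pw_0(t)+qw_1(t)=\Pr(Y(t)\ne X(t-1))$.
A wrong record can only be corrected by a report, so \eqref{eq:mismatch} gives
\[
\E[U(t)]\ge\Pr(Y(t)\ne X(t))-\Pr(Y(t+1)\ne X(t))=2\phi w_\star(t)+M(t)-M(t+1).
\]
Summing over $t$ and using $0\le M\le1$ proves \eqref{eq:pay}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
For the first part, let $w_{n,\sigma}(t)$ be the weights of Lemma~\ref{lem:mix} for source $n$.
They depend on the seed.
Given the seed, the pairs $(X_n(t),Y_n(t))$ are independent over $n$.
Multiplying the identities \eqref{eq:mix} shows that the conditional probability of an error at time $t$ is
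\[
\sum_{\bs}\err(\bs)\prod_{n=1}^\N w_{n,\sigma_n}(t).
\]
Now draw the seed, draw $t$ uniformly from $[\T]$, and then draw the coordinates $\Sigma_n$ independently with probabilities $w_{n,\sigma}(t)$.
The error probability of the policy equals $\E[\err(\bS)]$.
By \eqref{eq:pay}, $\E[\rate(\bS)]\le r+\N/\T$.
The first part follows from \eqref{eq:D}.

For the second part, \eqref{eq:D} is a feasible linear program with two constraints besides nonnegativity.
It has an optimal solution supported on at most two mode vectors, and this is the required schedule.

Consider one phase of a two-phase policy, with mode vector $\bs$.
A source in mode $0$ or $1$ reports at most once in the phase.
A source in mode $\star$ has its ideal record in every slot of the phase after the first, and in each such slot it reports with probability $2\phi_n$.
The expected number of reports is thus at most $\N$ plus $\rate(\bs)$ times the length of the phase.

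Call a slot $t$ \emph{bad for $n$} if $Y_n(t)\ne X_n(t)=Y_n^{\sigma_n}(t)$.
In mode $\star$, only the first slot can be bad.
In mode $y\in\{0,1\}$, a bad slot triggers a report, after which the record is ideal for the rest of the phase.
Hence each source has at most one bad slot per phase.
Since $V(t)$ depends only on $\mbf{X}(t)$, an error in a slot that is bad for no source is also an error of the ideal records.
The expected number of errors is thus at most $\N$ plus $\err(\bs)$ times the length of the phase.

Rounding $\kappa\T$ down does not increase the rate, because $\rate(\bs)\ge\rate(\bs')$, and it adds at most one to the expected number of errors.
Over the two phases, the excess is at most $2\N$ reports and $2\N+1\le3\N$ errors.

For the third part, convexity and $0\le D\le1$ give
\begin{equation}\label{eq:slope}
D(r_1)\le\frac{r_2-r_1}{r_2}D(0)+\frac{r_1}{r_2}D(r_2)\le D(r_2)+\frac{r_2-r_1}{r_2}\qquad(0\le r_1<r_2).
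\end{equation}
The first two parts give $D(r+\N/\T)\le P_\T(r)\le D(r-2\N/\T)+3\N/\T$.
Applying \eqref{eq:slope} on both sides completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{IEEEproof}
Put the first $m$ sources in mode $\star$ and all others in mode $1$.
The rate is $r$.
An error requires that one of the first $m$ ideal records is wrong or that the first $m+1$ sources are all busy.
Hence $D(r)\le2m\phi+q^{m+1}$.

Next let $\bs\in\{0,\star\}^\N$ have $j=\rate(\bs)/(2\phi)$ coordinates equal to $\star$.
An error occurs whenever the first free source is in mode $0$.
Source $n$ is the first free source with probability $pq^{n-1}$, which decreases in $n$.
Therefore
\[
\err(\bs)\ge\sum_{n=j+1}^\N pq^{n-1}=q^j-q^\N .
\]
For a policy as in the statement, $w_{n,1}(t)=0$ for all $n$ and all $t\ge2$.
The vector $\bS$ constructed in Appendix~\ref{app:main} thus lies in $\{0,\star\}^\N$ with probability at least $1-1/\T$.
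So the error probability is at least $\E[q^{\rate(\bS)/(2\phi)}]-q^\N-1/\T$.
The claim follows from Jensen's inequality and $\E[\rate(\bS)]\le r'+\N/\T$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{IEEEproof}
The NP-complete problem \textsc{Partition} \cite{gj} asks whether positive integers $k_1,\dots,k_\N$ with sum $\Gamma$ have a subset with sum $\Gamma/2$.
Given an instance, put
\[
\delta=\frac1{2000\,\Gamma^3},\qquad \phi_n=\delta k_n,\qquad \Phi=\delta\Gamma,\qquad
h_n=3\phi_n\Bigl(\sum_{j<n}\phi_j-\sum_{j>n}\phi_j\Bigr)-\frac{\phi_n^2}2 ,
\]
and define the sources by
\[
p_n=3\phi_n+h_n,\qquad \lambda_n=\phi_n/p_n,\qquad \mu_n=\phi_n/(1-p_n).
\]
We have $\Phi\le1/2000$ and $|h_n|\le3\Phi\phi_n$, so $2\phi_n<p_n<4\phi_n$ and $0<\lambda_n,\mu_n<1/2$.
The symbols $p_n$ and $\phi_n$ have their usual meaning for these sources, and all numbers have polynomial bit length.
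Let $\K=1$.

First consider $\bs\in\{0,\star\}^\N$.
Let $x_n$ be the indicator of $\sigma_n=\star$, and let $y=\sum_nx_n\phi_n=\rate(\bs)/2$.
Then $\err(\bs)=\sum_n\beta_n\prod_{j<n}b_j$, where
\[
\beta_n=(3-x_n)\phi_n+(1-x_n)h_n\le4\phi_n,\qquad 1-b_j=(3+x_j)\phi_j+h_j\le5\phi_j .
\]
Replacing each $\prod_{j<n}b_j$ by $1-\sum_{j<n}(1-b_j)$ changes the sum by at most $4\Phi\cdot(5\Phi)^2/2=50\Phi^3$.
Also, $\beta_n(1-b_j)$ differs from $(3-x_n)(3+x_j)\phi_n\phi_j$ by at most $24\Phi\phi_n\phi_j$, and these bounds sum over the pairs $j<n$ to at most $12\Phi^3$.
Thus $\err(\bs)$ is within $62\Phi^3<\delta^2/16$ of
\begin{equation}\label{eq:quad}
\sum_n\beta_n-\sum_{j<n}(9+3x_j-3x_n-x_jx_n)\phi_j\phi_n .
\end{equation}
Substitute $\sum_{j<n}x_jx_n\phi_j\phi_n=\frac12y^2-\frac12\sum_nx_n\phi_n^2$.
Apart from the terms $-y+y^2/2$, the coefficient of $x_n$ in \eqref{eq:quad} is
\[
-h_n-3\phi_n\sum_{j>n}\phi_j+3\phi_n\sum_{j<n}\phi_j-\frac{\phi_n^2}2=0 .
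\]
With $e_0=\sum_np_n-9\sum_{j<n}\phi_j\phi_n$, expression \eqref{eq:quad} therefore equals
\[
e_0-y+\frac{y^2}2=\Lambda(y)+\frac12\Bigl(y-\frac\Phi2\Bigr)^2,\qquad
\Lambda(y):=e_0-\frac{\Phi^2}8-\Bigl(1-\frac\Phi2\Bigr)y .
\]

Set $r=\Phi$ and $D_0=\Lambda(\Phi/2)+\delta^2/16$.
A partition gives a mode vector with $y=\Phi/2$, and so $D(r)\le D_0$.

If there is no partition, every $\bs\in\{0,\star\}^\N$ has $|y-\Phi/2|\ge\delta/2$, and hence
\begin{equation}\label{eq:no}
\err(\bs)>\Lambda(\rate(\bs)/2)+\delta^2/16 .
\end{equation}
A mode vector with a coordinate equal to $1$ errs whenever all sources are busy.
Its error is at least $1-4\Phi$, while $\Lambda(y)\le e_0\le4\Phi$ for $y\ge0$, so it also satisfies \eqref{eq:no}.
Since $\Lambda$ is affine and decreasing, averaging \eqref{eq:no} over an optimal $\bS$ gives $D(r)>D_0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}

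As in \cite{gpc}, let $\alpha_n=\Pr(\|\mbf{X}_{[n-1]}(0)\|<\K)$, which is nonincreasing in $n$.
For every mode vector,
\begin{equation}\label{eq:facts}
f_{n+1}\le f_n,\qquad \alpha_n-\err(\bs)\le f_n\le\alpha_n,\qquad \sum_{j\ge n}\beta_jf_j\le f_n .
\end{equation}
The first relation holds because the events $\mcf{F}_n$ decrease.
For the second, if fewer than $\K$ of the first $n-1$ sources are free, then either $\mcf{F}_n$ or an error occurs.
For the third, the disjoint events $\mcf{F}_j\cap\{X_j(t)\ne Y_j^{\sigma_j}(t)\}$ with $j\ge n$ all lie in $\mcf{F}_n$.

A \emph{prefix} of length $n$ is an element of $\{0,1,\star\}^n$.
It determines $f_1,\dots,f_{n+1}$.
The first two lemmas show that a short summary of a prefix nearly determines $f_{n+1}$, and the third uses this summary in a dynamic program.
We start with a variant of \cite[Theorem~3]{dp} that tolerates rounding and keeps track of the decay of the Fourier transform.

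\begin{lemma}\label{lem:moments}
Let $d\ge1$, and let $(x_j)$ and $(x_j')$ be finite families in $[0,1/2]$ such that $\delta_k:=\sum_jx_j^k-\sum_j(x_j')^k$ satisfies $|\delta_k|\le6^{-d}$ for $k\in[d]$.
Put $s=\sum_jx_j$, $G(v)=\prod_j(1+x_jv)$, and $\tilde G(v)=\prod_j(1+x_j'v)$.
For complex $u$ with $|1+u|=1$, both $|G(u)|$ and $|\tilde G(u)|$ are at most $Ce^{-s|u|^2/4}$, and
\[
|G(u)-\tilde G(u)|\le C(2/3)^{d/2}\sqrt{1+s}\;|u|\,e^{-s|u|^2/8}.
\]
\end{lemma}
\begin{IEEEproof}
For $x\in[0,1/2]$ and complex $v$,
\[
|1+xv|^2=1+2x\operatorname{Re}v+x^2|v|^2\le\exp\bigl(2x\operatorname{Re}v+x|v|^2/2\bigr).
\]
Since $|\delta_1|\le1$, it follows that
\begin{equation}\label{eq:growth}
|e^{-sv}G(v)|,\ |e^{-sv}\tilde G(v)|\le Ce^{s|v|^2/4}\qquad(|v|\le3).
\end{equation}
If $|1+u|=1$, then $|u|\le2$ and $\operatorname{Re}u=-|u|^2/2$.
This proves the first claim.

Let $H(v)=\sum_{k=1}^d(-1)^{k-1}\delta_kv^k/k$.
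For $|v|\le3$ we have $|H(v)|\le2^{-d-1}|v|\le1$.
Near zero, $\ln G-\ln\tilde G-H=O(v^{d+1})$.
So the entire function
\[
Z(v)=e^{-sv}\bigl(G(v)-\tilde G(v)e^{H(v)}\bigr)
\]
vanishes to order at least $d+1$ at zero.
Let $R^2=\frac32|u|^2+\frac1{1+s}\le7$.
The maximum principle for $Z(v)/v^{d+1}$ on $|v|\le R$, together with \eqref{eq:growth}, gives
\[
|Z(u)|\le Ce^{sR^2/4}(|u|/R)^{d+1}\le Ce^{3s|u|^2/8}(2/3)^{d/2}\sqrt{1+s}\;|u| .
\]
Here we bounded $d$ of the factors $|u|/R$ by $\sqrt{2/3}$ and one by $\sqrt{1+s}\,|u|$.
Now
\[
G(u)-\tilde G(u)=e^{su}Z(u)+\tilde G(u)\bigl(e^{H(u)}-1\bigr).
\]
The first term obeys the claimed bound because $|e^{su}|=e^{-s|u|^2/2}$.
The second has modulus at most $C2^{-d}|u|e^{-s|u|^2/4}$.
\end{IEEEproof}

\begin{lemma}\label{lem:signature}
Let $\ell\in[\N+1]$ and $\eta\in(0,1/2]$.
In time polynomial in $\B/\eta$ one can compute integer vectors $\psi_j(\sigma)$, for $j\in[\N]$ and $\sigma\in\{0,1,\star\}$, with the following properties.
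Call $\sum_{j\le n}\psi_j(\sigma_j)$ the \emph{signature} of a prefix of length $n$.
There are at most $(\B/\eta)^{O(\log(1/\eta))}$ signatures.
If two prefixes $\bs,\bs'$ of length $n\ge\ell-1$ have the same signature, then
\[
|f_{n+1}(\bs)-f_{n+1}(\bs')|\le\eta\,\alpha_\ell .
\]
\end{lemma}
\begin{IEEEproof}
\emph{The tilt.}
Let $L=\K-1$ and $A_k=\Pr(\|\mbf{X}_{[\ell-1]}(0)\|\le k)$, so that $A_L=\alpha_\ell$ and
\[
\sum_{k\ge0}A_k\xi^k=\frac1{1-\xi}\prod_{j<\ell}(q_j+p_j\xi).
\]
The sequence $(A_k)$ is positive.
It is log-concave, being a convolution of log-concave sequences without internal zeros.
Put $z=A_L/A_{L+1}\in(0,1]$.
Then $A_kz^k$ is largest at $k=L$.
Define
\[
m_j^0=q_j+p_jz,\qquad x_j^0=\frac{\min(q_j,p_jz)}{m_j^0},\qquad M^0=\prod_{j<\ell}m_j^0,\qquad s^0=\sum_{j<\ell}x_j^0 ,
\]
and write $\chi(s)=1+(1-z)\sqrt{1+s}$.
We claim that
\begin{equation}\label{eq:tail}
M^0z^{-L}/\chi(s^0)\le7\alpha_\ell .
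\end{equation}

If $z=1$, then $\alpha_\ell=\max_kA_k=1$ and the left side is $1$.
If $z<1$, the numbers $(1-z)A_kz^k/M^0$ form the law of a sum of independent variables.
One is geometric with variance $z/(1-z)^2$, and the others are Bernoulli with variances $x_j^0(1-x_j^0)$.
The total variance is at most $\nu^2:=s^0+(1-z)^{-2}$, where $\nu\ge1$.
By Chebyshev's inequality, a set of at most $4\nu+1\le5\nu$ integers carries mass at least $3/4$.
The largest mass is at $L$, so $(1-z)\alpha_\ell z^L/M^0\ge3/(20\nu)$.
Since $(1-z)\nu\le\chi(s^0)$, this proves \eqref{eq:tail}.

\emph{The signature.}
For source $j$ in a given mode, put
\[
m_j=b_j+a_jz\in(0,1],\qquad x_j=\min(b_j,a_jz)/m_j\in[0,1/2].
\]
Call the source \emph{high} if $a_jz>b_j$, and \emph{low} otherwise.
Let $d\ge1$ be an integer to be chosen below, and let $Q=6^d\N$.
The vector $\psi_j$ has $2d+2$ entries.
The first is the indicator of being high, and the second is $\lfloor\log_{1+1/Q}m_j\rfloor$.
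The rest form a low block and a high block, each of length $d$.
The block matching the type of the source contains $\lfloor Qx_j^k\rfloor$ for $k\in[d]$, and the other block is zero.

The numbers $z,m_j,x_j$ are rationals of bit length polynomial in $\B$.
So every entry has absolute value at most $(\B Q)^{O(1)}$ and can be computed exactly in time $(\B Q)^{O(1)}$.
There are at most $(\B Q)^{O(d)}$ signatures.

\emph{Two prefixes with the same signature.}
For a prefix $\bs$ of length $n$, let
\[
M=\prod_{j\le n}m_j,\qquad s=\sum_{j\le n}x_j,\qquad \Pi(\xi)=\prod_{j\le n}\frac{b_j+a_jz\xi}{m_j},\qquad I=[\xi^L]\frac{\Pi(\xi)}{1-z\xi}.
\]
Comparing coefficients with \eqref{eq:f} gives $f_{n+1}(\bs)=Mz^{-L}I$.
Let $\tilde M,\tilde\Pi,\tilde I$ be the same quantities for $\bs'$.
Equality of the second entries of the signatures gives $|\ln(M/\tilde M)|\le\N/Q=6^{-d}$.
Also $f_{n+1}(\bs')\le\alpha_{n+1}\le\alpha_\ell$.
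Hence
\begin{equation}\label{eq:split}
|f_{n+1}(\bs)-f_{n+1}(\bs')|\le Mz^{-L}|I-\tilde I|+C6^{-d}\alpha_\ell .
\end{equation}

Let $\xi=e^{i\omega}$ with $|\omega|\le\pi$, and let $u=\xi-1$.
The factor of $\Pi(\xi)$ belonging to a low source is $1+x_ju$, and that of a high source is $\xi(1+x_j\bar u)$.
The two prefixes have equally many high sources.
Within each type, their first $d$ power sums differ by at most $\N/Q=6^{-d}$.
Apply Lemma~\ref{lem:moments} to each type and use $|G_1G_2-\tilde G_1\tilde G_2|\le|G_1-\tilde G_1||G_2|+|\tilde G_1||G_2-\tilde G_2|$.
With $\gamma=(2/3)^{d/2}$, this gives
\begin{equation}\label{eq:fourier}
|\Pi(\xi)-\tilde\Pi(\xi)|\le C\gamma\sqrt{1+s}\;|u|\,e^{-s|u|^2/8}.
\end{equation}
Cauchy's formula gives
\[
|I-\tilde I|\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\Pi(\xi)-\tilde\Pi(\xi)|}{|1-z\xi|}\,d\omega .
\]
This is also valid for $z=1$, since $\Pi(1)=\tilde\Pi(1)=1$.
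Because $2|\omega|/\pi\le|u|\le|\omega|$,
\[
\int_{-\pi}^\pi e^{-s|u|^2/8}\,d\omega\le\frac C{\sqrt{1+s}},\qquad
\int_{-\pi}^\pi|u|\,e^{-s|u|^2/8}\,d\omega\le\frac C{1+s}.
\]
We have $|1-z\xi|\ge1-z$, and therefore also $|u|\le|1-z\xi|+(1-z)\le2|1-z\xi|$.
Combined with \eqref{eq:fourier}, these two bounds give $(1-z)\sqrt{1+s}\,|I-\tilde I|\le C\gamma$ and $|I-\tilde I|\le C\gamma$, respectively.
Adding them yields
\begin{equation}\label{eq:I}
|I-\tilde I|\le C\gamma/\chi(s).
\end{equation}

\emph{Comparison with $\alpha_\ell$.}
Let $\Delta=\sum_{j<\ell}(1-m_j/m_j^0)$, whose terms are nonnegative because $a_j\le p_j$ and $b_j\le q_j$.
Since $n\ge\ell-1$ and all $m_j\le1$, we have $M\le M^0e^{-\Delta}$.
Moreover,
\[
x_j\ge\frac{\min(b_j,a_jz)}{m_j^0}\ge\frac{\min(q_j,p_jz)-(m_j^0-m_j)}{m_j^0}=x_j^0-\Bigl(1-\frac{m_j}{m_j^0}\Bigr).
\]
Thus $1+s^0\le1+s+\Delta\le(1+s)e^\Delta$, and so $\chi(s^0)\le e^\Delta\chi(s)$.
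It follows that $M/\chi(s)\le M^0/\chi(s^0)$.
By \eqref{eq:tail} and \eqref{eq:I}, the right side of \eqref{eq:split} is at most $C\gamma\alpha_\ell$.
A suitable $d=O(\log(1/\eta))$ makes $C\gamma\le\eta$.
Then $Q\le\N\eta^{-O(1)}$, which gives the stated time and number of signatures.
\end{IEEEproof}

\begin{lemma}\label{lem:oracle}
Let $\epsilon\in(0,1/2]$ and $\theta\ge0$ be rationals of bit length polynomial in $\B$.
In time $(\B/\epsilon)^{O(\min\{\K,\log(2/\epsilon)\})}$ one can find a mode vector $\hat\bs$ such that, for every mode vector $\bs$,
\[
\err(\hat\bs)+\theta\rate(\hat\bs)\le(1+6\epsilon)\err(\bs)+\theta\rate(\bs).
\]
\end{lemma}
\begin{IEEEproof}
Define the cost of a prefix of length $n$ to be $J=\sum_{j\le n}(\beta_jf_j+\theta c_j)$.
It can be computed exactly in polynomial time.
Suppose that the prefixes of each length are divided into classes.
Start with the empty prefix.
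At step $n$, extend every retained prefix of length $n-1$ by each of the three modes, and retain one extension of least cost from each class that occurs.
At the end, pad the retained prefixes of all lengths with mode $0$, and return a padded vector of least $\err+\theta\rate$.

For the analysis, fix $\bs$ and let $\beta_n,c_n$ refer to $\bs$.
Let $\bt^0$ be empty, and let $\bt^n$ be the prefix retained from the class of $(\bt^{n-1},\sigma_n)$.
Then
\begin{equation}\label{eq:step}
J(\bt^n)\le J(\bt^{n-1})+\beta_nf_n(\bt^{n-1})+\theta c_n .
\end{equation}
We give two choices of classes.
The algorithm uses the first if $\K\le\log_2(2/\epsilon)$ and the second otherwise.

\emph{Rounded coefficients.}
For a prefix of length $n$, let $F_k=[\xi^k]\prod_{j\le n}(b_j+a_j\xi)$.
Its class records, for each $k<\K$, either that $F_k=0$ or the integer $\lfloor\log_{1+\epsilon/\N}F_k\rfloor$.
Nonzero coefficients lie in $[2^{-\B^{O(1)}},1]$, so there are $(\B/\epsilon)^{O(\K)}$ classes.
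An extension acts by $F_k\mapsto b_nF_k+a_nF_{k-1}$, which has nonnegative coefficients.
By induction, $F_k(\bt^n)\le(1+\epsilon/\N)^nF_k(\bs_{[n]})$ for all $k<\K$.
Hence $f_n(\bt^{n-1})\le(1+2\epsilon)f_n(\bs)$, and summing \eqref{eq:step} shows that $\bt^\N$ satisfies the claim.

\emph{Signatures.}
Run the procedure once for each $\ell\in[\N+1]$, with the signatures of Lemma~\ref{lem:signature} for $\eta=\epsilon^3$ as classes, and return the best result.
Write $E=\err(\bs)$, which is positive.
Consider the run in which $\ell$ is the least $n\in[\N]$ with $\alpha_n\le E/\epsilon$, or $\ell=\N+1$ if there is no such $n$.
Signatures are additive, so $\bt^n$ and $\bs_{[n]}$ have the same signature for every $n$.

For $n<\ell$, relations \eqref{eq:facts} give $f_n(\bs)\ge E/\epsilon-E\ge E/(2\epsilon)$.
By \eqref{eq:err}, $\sum_{n<\ell}\beta_n\le2\epsilon$.
Furthermore,
\begin{equation}\label{eq:disc}
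f_n(\bt^{n-1})-f_n(\bs)\le
\begin{cases}
\alpha_n-f_n(\bs)\le E&\text{if }n<\ell,\\
\eta\alpha_\ell\le\epsilon^2E&\text{if }\ell\le n\le\N,
\end{cases}
\end{equation}
by \eqref{eq:facts} and Lemma~\ref{lem:signature}, respectively.

Let $m$ be the least index with $\sum_{n\le m}\beta_n\ge1/\epsilon$, or $m=\N$ if there is none.
Then $\sum_{n\le m}\beta_n\le2/\epsilon$.
Summing \eqref{eq:step} and using \eqref{eq:disc} gives
\[
J(\bt^m)\le J(\bs_{[m]})+2\epsilon E+(2/\epsilon)\epsilon^2E\le(1+4\epsilon)E+\theta\rate(\bs).
\]
This proves the claim if $m=\N$.
If $m<\N$, then $m\ge\ell$ because $2\epsilon<1/\epsilon$.
Also $E\ge f_{m+1}(\bs)\sum_{n\le m}\beta_n$, so $f_{m+1}(\bs)\le\epsilon E$.
Padding $\bt^m$ adds no rate.
By \eqref{eq:facts} and \eqref{eq:disc}, it adds error at most $f_{m+1}(\bt^m)\le\epsilon E+\epsilon^2E\le2\epsilon E$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:ptas}}
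\begin{IEEEproof}
We obtain the factor $1+7\epsilon$ for $\epsilon\le1/2$; the stated factor follows by dividing $\epsilon$ by seven.
Let $\bs_\theta$ be the output of Lemma~\ref{lem:oracle}.
Averaging its guarantee over an optimal $\bS$ in \eqref{eq:D} gives
\begin{equation}\label{eq:lag}
\err(\bs_\theta)+\theta\bigl(\rate(\bs_\theta)-r\bigr)\le(1+6\epsilon)D(r).
\end{equation}
If $\rate(\bs_0)\le r$, use $\bs_0$ in both phases.

Otherwise start with $\theta_-=0$ and $\theta_+=3/\min_n\phi_n$.
Comparison with the all-zero mode vector gives $\theta_+\rate(\bs_{\theta_+})\le4$.
A nonzero rate is at least $2\min_n\phi_n$, so $\rate(\bs_{\theta_+})=0$.
Bisect the interval, preserving
\[
\rate(\bs_{\theta_-})>r\ge\rate(\bs_{\theta_+}),
\]
until $\theta_+-\theta_-\le\epsilon\phi_1/\N$.
This does not require monotonicity in $\theta$.
It takes polynomially many calls, with multipliers of polynomial bit length.

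Choose $\kappa$ so that $(\bs_{\theta_-},\bs_{\theta_+},\kappa)$ has nominal rate exactly $r$.
Then
\[
\kappa\bigl(\rate(\bs_{\theta_-})-r\bigr)=(1-\kappa)\bigl(r-\rate(\bs_{\theta_+})\bigr)\in[0,\N].
\]
Adding the two instances of \eqref{eq:lag} with weights $\kappa$ and $1-\kappa$ bounds the nominal error by
\[
(1+6\epsilon)D(r)+(\theta_+-\theta_-)\N\le(1+7\epsilon)D(r).
\]
The last step uses $\err(\bs)\ge\beta_1\ge2\phi_1$ for every $\bs$.
This proves the first statement.

For the second, \eqref{eq:slope} and the first part of Theorem~\ref{thm:main} give
\[
D(r-2\N/\T)\le D(r+\N/\T)+\frac{3\N}{r\T}\le P_\T(r)+\frac{3\N}{r\T}.
\]
The second part of Theorem~\ref{thm:main} and $1+\epsilon\le2$ now give the stated rate and error probability.
\end{IEEEproof}

\end{document}
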